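\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm op}}
\newcommand{\Xw}{X^{\rm w}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}

\title{\bf A reduction from weak to Gaussian white noise testing in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A white noise test should keep its level when the observations are uncorrelated but dependent, whereas optimality theory usually takes the null to be independent and Gaussian. We compare the two problems for arbitrary structured alternatives. Take any family of mixing stationary Gaussian alternatives with bounded spectral density, and any test that tells them from Gaussian white noise using $n$ observations with added measurement error. We convert that test, used as a black box, into a portmanteau test with learned weights. The new test detects the same family from $O(n)$ observations. It holds its level, up to an explicit error, under every centered, strictly stationary, mixing white noise that satisfies a moment condition on quadratic forms. No constant depends on the dimension or on the structure of the family. This assumes that the lag-zero covariance of the alternatives is known; otherwise $nL$ further observations are used, where $L$ is their mixing length. As a consequence, Gaussian minimax rates transfer to the dependent null, as do their adaptive and polynomial-time versions. The moment condition holds in every dimension for nondegenerate martingale and linear models. Marginal tail bounds imply it for finitely dependent noise in dimension up to $n^{1-\epsilon}$, and they cannot replace it when the dimension far exceeds the sample size. Functional time series are covered through any fixed finite set of linear measurements of the curves.
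\end{abstract}

\noindent\textbf{\textit{Keywords:}} Black-box reduction; Gaussian interpolation; High-dimensional functional time series; Minimax separation rate; Sample splitting; Weak white noise

\section{Introduction}

The white noise hypothesis says that a time series has no autocorrelation. It does not say that the observations are independent, and in applications they seldom are. Asset returns, for instance, are nearly uncorrelated and yet show persistent volatility. Tests calibrated under independence can have the wrong size for such \emph{weak} white noise (Romano and Thombs, 1996; Francq, Roy and Zako\"ian, 2005). Corrections have been developed for scalar series (Shao, 2011), for functional series (Zhang, 2016; Kokoszka, Rice and Shang, 2017) and for high-dimensional series (Chang, Yao and Zhou, 2017).

Chang, Jiang, Qiao and Yang (2026) recently treated series that are both functional and high-dimensional. Their statistic is the largest sample cross-autocovariance over a fixed number of lags, and its critical value comes from a kernel-based multiplier bootstrap. The test is valid under weak white noise when the logarithm of the dimension is below a small power of the sample size, and it is designed for sparse alternatives. They ask how the bandwidth and the number of lags should be chosen, and how to obtain power against dense alternatives as well.

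Related work falls into two groups. The first takes the observations to be independent under the null. It includes sum-type and combined white noise tests (Li, Lam, Yao and Yao, 2019; Feng, Liu and Ma, 2022), and a large minimax theory for structured Gaussian correlations (for example Arias-Castro, Bubeck and Lugosi, 2012; Berthet and Rigollet, 2013). The second allows dependence under the null. It includes the adaptive scalar test of Guay, Guerre and Lazarov\'a (2013), the self-normalized test of Wang and Shao (2020), and the adaptive portmanteau test of Liu, Yang and Zhou (2025). Work in the second group proceeds one statistic at a time, and each statistic needs its own limit theorem for dependent data. This leaves a basic question open. Are there Gaussian alternatives that can be told from independent Gaussian noise, but not from weak white noise?

In this paper we show that, under the conditions of Section 2.2 and up to constant factors, there are none. We make three contributions.

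First, we give a reduction that applies to every test. The input is any test $\phi$ that distinguishes a family of Gaussian alternatives, observed with added noise, from Gaussian white noise. It may be a likelihood ratio test with no closed form, and it need not be robust in any sense. The output is a weighted sum of sample autocovariances whose weights are learned from $\phi$ on a separate part of the sample. This statistic is compared with a normal quantile, and no long-run covariance is estimated. Theorem \ref{thm:size} gives its size and Theorem \ref{thm:power} its power.

Second, we deduce that the minimax separation rates under the two nulls agree up to constant factors in signal strength and sample size, for any norm and any structural class that is stable under adding noise (Corollary \ref{cor:rates}). The sample size factor is constant when the lag-zero covariance of the alternatives is known or their memory is bounded. As an example, we obtain one test that is valid under weak white noise and detects sparse, low-rank and dense Gaussian alternatives at unknown lags (Corollary \ref{cor:adaptive}).

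Third, we identify where higher-order dependence does have a price. Suppose that the null restricts only the marginal tails and the range of dependence, and let $q$ be the dimension. The reduction applies for $q\le n^{1-\epsilon}$. For $q\gg n$ every valid test can lose a factor of order $(q/n)^{1/2}$ (Propositions \ref{prop:null} and \ref{prop:gap}).

Several ingredients are borrowed. Learning a direction on one part of a sample and testing it on another goes back to Cox (1975). It has been shown to work for particular statistics by Kim and Ramdas (2024), Lundborg, Kim, Shah and Samworth (2024) and, for time series, Zhang and Shao (2024). Studentizing across blocks follows Ibragimov and M\"uller (2010). Our new step is to show that a good direction can \emph{always} be learned when the Gaussian problem is solvable. We extract it from the Hessian of the smoothed test by the identity of Price (1958). For Gaussian mean shifts, a related link between detection and estimation is the formula of Guo, Shamai and Verd\'u (2005). The extracted direction is good only on average, so we generate a list of candidates and validate them, in the spirit of Goldreich and Levin (1989).

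Section 2 presents the reduction and its guarantees. Section 3 contains the applications and Section 4 discusses what remains open. All proofs are in the supplementary material.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm, the operator norm and the trace inner product. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. For a random variable $\xi$, let $\|\xi\|_r=(\E|\xi|^r)^{1/r}$. The level is $\alpha\in(0,1/2)$, and $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$. For a strictly stationary series, $\beta(m)$ is the total variation distance between the joint law of $(\eps_t)_{t\le0}$ and $(\eps_t)_{t\ge m}$ and the product of their laws. The strong mixing coefficient of the same pair is $\alpha_{\rm mix}(m)$. The series is $m$-dependent if $\beta(m+1)=0$.

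\section{A general reduction for testing white noise in high dimensions}

\subsection{Methodology}

Suppose that at each time we record the same $q$ linear measurements of $p$ random curves. These may be basis coefficients, or values on a fixed grid with independent measurement errors. Collect them in $\eps_t\in\R^q$. The number $q$ is arbitrary. We assume that $\{\eps_t\}$ is strictly stationary with mean zero, write $\Sigma^{(\ell)}=\E(\eps_t\eps_{t+\ell}^\top)$, and test
\[
H_0:\ \Sigma^{(\ell)}=0\quad\text{for all }\ell\ge1 .
\]
The user may first replace $\eps_t$ by $R^{-1/2}\eps_t$ for any known positive definite $R$. Everything below refers to the series after this change of coordinates.

Fix $n\ge2$, and call $X=(\eps_{t+1}^\top,\dots,\eps_{t+n}^\top)^\top\in\R^{nq}$ a \emph{stretch}. Let $\cT$ be the space of symmetric block Toeplitz $nq\times nq$ matrices whose $q\times q$ diagonal blocks vanish. Its dimension is $(n-1)q^2$. Let $\Pi$ be the orthogonal projection onto $\cT$. Then
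\[
\cov(X)=I_n\otimes\Sigma^{(0)}+\Gamma,\qquad \Gamma\in\cT .
\]
A matrix $M\in\cT$ with upper blocks $M_1,\dots,M_{n-1}$ defines the portmanteau statistic
\begin{equation}\label{eq:Q}
Q_M(X)=X^\top MX=2\sum_{\ell=1}^{n-1}\sum_{s=1}^{n-\ell}\eps_{t+s}^\top M_\ell\,\eps_{t+s+\ell},
\qquad \E Q_M(X)=\langle M,\Gamma\rangle .
\end{equation}
This mean is exactly zero under every white noise.

The input of our procedure is a measurable test $\phi:\R^{nq}\to[0,1]$. The procedure also uses a \emph{white copy} $\Xw\in\R^{nq}$, which is obtained in one of two ways.
\begin{itemize}
\item[(a)] If the alternatives of interest share a known lag-zero covariance $\Sigma_\star$, simulate $\Xw\sim\mathcal N(0,I_n\otimes\Sigma_\star)$ and set $L=0$.
\item[(b)] Otherwise, choose an integer $L\ge1$ and let $\Xw=(\eps_L^\top,\eps_{2L}^\top,\dots,\eps_{nL}^\top)^\top$.
\end{itemize}
For $k=0,\dots,2K$, let $X_k$ be the stretch that starts at time $nL+(2k+1)n+1$. Consecutive stretches have $n$ unused observations between them, and the total sample size is
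\[
N=(4K+2+L)\,n .
\]
Fix integers $I,J\ge1$. All simulated variables below are independent of each other and of the data.

\medskip\noindent\textbf{Step 1 (candidates).} For $i\le I$ and $j\le J$, draw $S_i\sim{\rm Unif}(0,1)$ and $Z_i,Z_{ij}\sim\mathcal N(0,I_{nq})$. Set
\[
Y_i=\sqrt{S_i}\,X_0+\sqrt{1-S_i}\,\Xw+\frac{Z_i}{\sqrt2},\qquad
\widehat V_i=\frac1J\sum_{j=1}^J\phi\Big(Y_i+\frac{Z_{ij}}{\sqrt2}\Big)\,\Pi(Z_{ij}Z_{ij}^\top).
\]
Let $\widehat M_i=\widehat V_i/\|\widehat V_i\|_\F$. If $\widehat V_i=0$, let $\widehat M_i$ be a fixed unit element of $\cT$.

\medskip\noindent\textbf{Step 2 (selection).} Let $\hat\mu_i=K^{-1}\sum_{k=1}^KQ_{\widehat M_i}(X_k)$. Let $\widehat M$ be the first candidate that maximizes
\[
\hat\mu_i-K^{-1/4}\log(i+1).
\]

\medskip\noindent\textbf{Step 3 (test).} Draw $g_1,\dots,g_K\sim\mathcal N(0,1)$ and set $W_k=Q_{\widehat M}(X_{K+k})+g_k$. Reject $H_0$ if
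\[
T=\frac{\sum_{k=1}^KW_k}{(\sum_{k=1}^KW_k^2)^{1/2}}>z_\alpha .
\]
The variables $g_k$ keep the variance away from zero. Chang et al.\ (2026) suggest a perturbation for the same purpose.

\subsection{Theoretical properties}

The first condition concerns the null and the second concerns the alternative.

\begin{condition}\label{c:null}
For some $r\ge3$ and $\Lambda\ge2$, every $M\in\cT$ with $\|M\|_\F=1$ satisfies
\[
\|Q_M(X)\|_r\le\Lambda\{1+\|Q_M(X)\|_2\}<\infty .
\]
\end{condition}

\begin{condition}\label{c:alt}
The series is Gaussian, and $\cov(X)\preceq BI_{nq}$ for some $B\ge1$.
\end{condition}

\begin{remark}
Condition \ref{c:null} does not bound the variance of $Q_M$ or prescribe its form. It is verified for several models in Section 3.2. Condition \ref{c:alt} holds when $\sum_\ell\Sigma^{(\ell)}e^{-{\rm i}\ell\omega}\preceq BI_q$ for all $\omega$. If $R$ is the lag-zero covariance of the original series, the smallest such $B$ is the stability measure of Guo and Qiao (2023). In that case the contemporaneous covariance may be arbitrarily ill-conditioned.
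\end{remark}

\begin{theorem}\label{thm:size}
Let $\{\eps_t\}$ satisfy $H_0$ and Condition {\rm\ref{c:null}}. Let $\phi$, $I$ and $J$ be arbitrary, and use either version {\rm(a)}, with any $\Sigma_\star$, or version {\rm(b)}.

{\rm(i)} For an absolute constant $C_0$,
\[
|\PP(T>z_\alpha)-\alpha|\le C_0\Lambda^3K^{-1/2}+K\beta(n).
\]

{\rm(ii)} Consider a sequence of such problems with $r\ge6$ and $\Lambda$ fixed. If $K\to\infty$ and $K^{1/2}(nq^2)^4\alpha_{\rm mix}(n)^{1/3}\to0$, then $\PP(T>z_\alpha)\to\alpha$.
\end{theorem}

Part (i) does not involve $q$. Under geometric strong mixing, part (ii) allows $\log(Kq)=o(n)$. Neither part requires any knowledge of the covariance under the null.

For a Gaussian alternative $P$, define the \emph{advantage} of $\phi$ by
\[
\Delta(\phi,P)=\E\phi(X+Z)-\E\phi(X^\circ+Z).
\]
Here $X$ is a stretch from $P$, the vector $X^\circ\sim\mathcal N(0,I_n\otimes\Sigma^{(0)})$ is Gaussian white noise with the same lag-zero covariance, and $Z\sim\mathcal N(0,I_{nq})$ is independent of both. Thus $\Delta(\phi,P)$ is the power of $\phi$ minus its size in a purely Gaussian experiment with measurement error. The next theorem is our main result.

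\begin{theorem}\label{thm:power}
For all $B\ge1$ and $\delta,\eta\in(0,1)$, there is a constant $K_0=K_0(B,\delta,\eta,\alpha)$ with the following property. Let $n$, $q$ and $\phi$ be arbitrary, and let $K\ge K_0$, $I\ge(2nq)^{K_0}$ and $J\ge K_0n^2q^3$. Let $P$ satisfy Condition {\rm\ref{c:alt}} and $\Delta(\phi,P)\ge\delta$. Then
\[
\PP(T>z_\alpha)\ge
\begin{cases}
1-\eta-(2K+1)\beta(n)&\text{in version {\rm(a)}, if }\Sigma^{(0)}=\Sigma_\star,\\
1-\eta-(2K+1)\beta(n)-n\beta(L)&\text{in version {\rm(b)}}.
\end{cases}
\]
\end{theorem}

\begin{remark}
The procedure does not depend on $P$. It therefore detects, simultaneously, all alternatives with small mixing terms that satisfy Condition \ref{c:alt} and on which $\phi$ has advantage $\delta$. In version (a) the mixing term vanishes whenever $\Sigma^{(\ell)}=0$ for $\ell\ge n$, so every lag that $\phi$ can see may carry signal. In version (b) one may take $L=m+1$ for $m$-dependent alternatives. If $\beta(m)\lesssim q^Ce^{-cm}$, then $L\asymp\log(nq)$ suffices.
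\end{remark}

\begin{remark}
The procedure evaluates $\phi$ exactly $IJ$ times. With the smallest permitted $K$, $I$ and $J$, this number and the remaining work are polynomial in $nq$, with degree depending only on $(B,\delta,\eta,\alpha)$. A polynomial-time Gaussian test thus yields a polynomial-time test for weak white noise.
\end{remark}

\section{Applications}

\subsection{Minimax separation rates}

Let $\mathcal C$ be any family of processes that satisfy Condition \ref{c:alt} with a common $B$. Assume that $\mathcal C$ is closed under the map
\begin{equation}\label{eq:dilute}
\eps_t\mapsto(\eps_t+z_t)/\sqrt2,\qquad z_t\ \text{i.i.d. }\mathcal N(0,I_q)\text{ and independent of }\{\eps_t\}.
\end{equation}
This map halves every $\Sigma^{(\ell)}$ with $\ell\ge1$. It therefore preserves sparsity, rank, smoothness and decay constraints on these matrices. Let $\mathsf d(P)$ be any seminorm of $(\Sigma^{(\ell)})_{\ell\ge1}$.

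For a null class $\mathcal H$, let $\rho_{\mathcal H}(N)$ be the infimum of all $\rho$ for which some test based on $N$ observations has size at most $\alpha$ on $\mathcal H$ and power at least $1-\alpha$ on $\{P\in\mathcal C:\mathsf d(P)\ge\rho\}$. We compare two null classes. The class $\mathcal G$ consists of the Gaussian white noises whose covariance is the lag-zero covariance of a member of $\mathcal C$. The class $\mathcal W$ consists of all white noises that satisfy Condition \ref{c:null} with $r=3$ and have $\beta(n)\le c_0$.

\begin{corollary}\label{cor:rates}
There exist $K$ and $c_0>0$, depending only on $(B,\Lambda,\alpha)$, such that the following holds. Suppose that $\beta(n)\le c_0$ on $\mathcal C$. Suppose also that either $\Sigma^{(0)}=I_q$ on $\mathcal C$ and $L=0$, or $L\ge1$ and $n\beta(L)\le c_0$ on $\mathcal C$. Then, with $N=(4K+2+L)n$,
\[
\rho_{\mathcal G}(N)\le\rho_{\mathcal W}(N)\le2\rho_{\mathcal G}(n).
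\]
\end{corollary}

For bounded $L$, the two rates have the same order whenever $\rho_{\mathcal G}$ changes by a bounded factor when the sample size is doubled. Since Theorem \ref{thm:power} turns one test into one test, adaptivity over several classes is preserved too.

We illustrate this with the questions of Chang et al.\ (2026) about lags and dense alternatives. Let $\|A\|_{(k)}$ be the maximum of $u^\top Av$ over unit vectors $u,v$ that each have at most $k$ nonzero entries. Then $\|A\|_{(1)}$ is the entrywise maximum norm and $\|A\|_{(q)}$ is the operator norm.

\begin{corollary}\label{cor:adaptive}
Let $n=6n_0$, and fix $B$, $\eta$ and $\Sigma_\star$. There exist a test $\phi$ and a constant $C=C(B)$ with the following property. Run version {\rm(a)} with $K,I,J$ as in Theorem {\rm\ref{thm:power}} for $\delta=1/2$. Then the power is at least $1-\eta$ against every $n_0$-dependent process that satisfies Condition {\rm\ref{c:alt}}, has $\Sigma^{(0)}=\Sigma_\star$, and satisfies at least one of
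\begin{align}
\|\Sigma^{(\ell)}\|_{(k)}^2&\ge C\,\frac{k\log(eq/k)+\log(2\ell)}{n}&&\text{for some }\ell\le n_0\text{ and }k\le q,\label{eq:sparse}\\
\sum_{\ell=1}^H\|\Sigma^{(\ell)}\|_\F^2&\ge C\,\frac{q\sqrt H\,\log\log(8H)}{n}&&\text{for some }H\le n_0.\label{eq:dense}
\end{align}
\end{corollary}

The size of this test is given by Theorem \ref{thm:size}. With $k=1$ and fixed $\ell$, (\ref{eq:sparse}) is the rate $\{(\log q)/n\}^{1/2}$ of supremum tests. The user supplies no bandwidth, lag order or sparsity level, and the proof needs only Gaussian calculations.

\subsection{Models for the null hypothesis}

\begin{proposition}\label{prop:null}
Let $r\ge3$ and $c,C>0$. In each of the following cases, Condition {\rm\ref{c:null}} holds with $\Lambda$ depending only on $(r,c,C)$ and, in case {\rm(iii)}, on $m$.

{\rm(i)} We have $\eps_t=A\zeta_t$ for a fixed matrix $A$. The entries $\zeta_{t,j}$, ordered first by $t$ and then by $j$, are martingale differences with conditional variances at least $c$ and $\|\zeta_{t,j}\|_{2r}\le C$.

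{\rm(ii)} The series $\eps_t=\sum_{k\in\mathbb Z}\Psi_k\zeta_{t-k}$, with $\sum_k\|\Psi_k\|_\F^2<\infty$, satisfies $H_0$. The entries $\zeta_{t,j}$ are independent and centered, with unit variance, $\var(\zeta_{t,j}^2)\ge c$ and $\|\zeta_{t,j}\|_{2r}\le C$.

{\rm(iii)} The series satisfies $H_0$ and is $m$-dependent with $1\le m\le n/2$. Moreover, $\|v^\top\eps_t\|_{2r}\le C|v|$ for all $v\in\R^q$, and $q\le n^{1-2/r}$.
\end{proposition}

Case (i) includes factor GARCH and stochastic volatility models with the stated moments and volatilities bounded below. The volatilities may depend on each other in any way. Case (ii) includes all-pass filters, which need not be martingale differences. Neither case restricts the dimension or the covariance.

Case (iii) assumes no model. If $\eps_t$ is a sub-Gaussian vector, it covers $q\le n^{1-\epsilon}$ for every $\epsilon>0$. The exponent one cannot be exceeded.

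\begin{proposition}\label{prop:gap}
For $\theta\in(0,1/2]$, let $P_\theta$ be the Gaussian process with $\Sigma^{(0)}=I_q$, $\Sigma^{(1)}=\theta I_q$ and $\Sigma^{(\ell)}=0$ for $\ell\ge2$. Consider $N\ge2$ observations.

{\rm(i)} If $\theta\ge C_\alpha(Nq)^{-1/2}$, where $C_\alpha$ depends only on $\alpha$, then some test distinguishes $P_\theta$ from i.i.d.\ $\mathcal N(0,I_q)$ noise with both error probabilities at most $\alpha$.

{\rm(ii)} There is a strictly stationary $1$-dependent white noise with marginal law $\mathcal N(0,I_q)$ such that, for every test, the power against $P_\theta$ exceeds the size under this noise by at most $2\theta(N+1)$.
\end{proposition}

Under marginal conditions alone, the separation rate for this family is therefore at least of order $1/N$. The Gaussian rate is at most of order $(Nq)^{-1/2}$. So Condition \ref{c:null} cannot be replaced by marginal tail bounds when $q\gg N$.

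\section{Discussion}

We have shown that, for Gaussian alternatives with bounded spectral density and under the stated conditions, protection against higher-order dependence costs a constant factor. Portmanteau statistics with learned weights then match every other test up to that factor. Our null class does not contain that of Chang et al.\ (2026). We remove or relax their restriction on the dimension, but we require strict stationarity and Condition \ref{c:null}. Proposition \ref{prop:gap} shows that some condition beyond marginal tails is needed for a result of this generality.

Several questions remain. First, our constants are large, and the procedure is a theoretical device that we have not implemented. It would be useful to know the exact loss of efficiency, and whether the added noise $Z$ can be removed from the benchmark. Second, when the lag-zero covariance is unknown, we need a known matrix $R$ that dominates the spectral density, and we use $nL$ further observations. We do not know whether either requirement is necessary. Third, our proof treats a fixed finite set of measurements, so curves sampled at random points that change over time need a further idea. Finally, we have not treated tests based on residuals from a fitted model.

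\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., Bubeck, S. and Lugosi, G. (2012). Detection of correlations, \emph{Ann. Statist.} \textbf{40}: 412--435.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems, \emph{Ann. Math. Statist.} \textbf{27}: 1115--1122.
\item Bentkus, V. and G\"otze, F. (1996). The Berry--Esseen bound for Student's statistic, \emph{Ann. Probab.} \textbf{24}: 491--503.
\item Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension, \emph{Ann. Statist.} \textbf{41}: 1780--1815.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity, \emph{Math. Z.} \textbf{180}: 225--234.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}, Oxford University Press.
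\item Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions, arXiv:2607.20877.
\item Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations, \emph{Biometrika} \textbf{104}: 111--127.
\item Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels, \emph{Biometrika} \textbf{62}: 441--444.
\item Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise, arXiv:2211.02964.
\item Francq, C., Roy, R. and Zako\"ian, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors, \emph{J. Amer. Statist. Assoc.} \textbf{100}: 532--544.
\item Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions, \emph{Proc. 21st ACM Symp. Theory of Computing}, 25--32.
\item Guay, A., Guerre, E. and Lazarov\'a, \v S. (2013). Robust adaptive rate-optimal testing for the white noise hypothesis, \emph{J. Econometrics} \textbf{176}: 134--145.
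\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} \textbf{51}: 1261--1282.
\item Guo, S. and Qiao, X. (2023). On consistency and sparsity for high-dimensional functional time series with application to autoregressions, \emph{Bernoulli} \textbf{29}: 451--472.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}, Academic Press.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference, \emph{J. Bus. Econom. Statist.} \textbf{28}: 453--468.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics, \emph{Bernoulli} \textbf{30}: 683--711.
\item Kokoszka, P., Rice, G. and Shang, H. L. (2017). Inference for the autocovariance of a functional time series under conditional heteroscedasticity, \emph{J. Multivariate Anal.} \textbf{162}: 32--50.
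\item Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise, \emph{Ann. Statist.} \textbf{47}: 3382--3412.
\item Liu, M., Yang, J. and Zhou, Z. (2025). Wasserstein and convex Gaussian approximations for non-stationary time series of diverging dimensionality, arXiv:2506.08723.
\item Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing, \emph{Ann. Statist.} \textbf{52}: 2851--2878.
\item Maurey, B. (1991). Some deviation inequalities, \emph{Geom. Funct. Anal.} \textbf{1}: 188--197.
\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws, \emph{Ann. Probab.} \textbf{3}: 829--839.
\item Peligrad, M. (1985). An invariance principle for $\varphi$-mixing sequences, \emph{Ann. Probab.} \textbf{13}: 1304--1313.
\item Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs, \emph{IRE Trans. Inform. Theory} \textbf{4}: 69--72.
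\item Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions, \emph{J. Amer. Statist. Assoc.} \textbf{91}: 590--600.
\item Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models, \emph{Econometric Theory} \textbf{27}: 312--343.
\item Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization, \emph{Ann. Statist.} \textbf{48}: 2728--2758.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences, \emph{Ann. Probab.} \textbf{22}: 94--116.
\item Zhang, X. (2016). White noise testing and model diagnostic checking for functional time series, \emph{J. Econometrics} \textbf{194}: 76--95.
\item Zhang, Y. and Shao, X. (2024). Another look at bandwidth-free inference: a sample splitting approach, \emph{J. R. Stat. Soc. Ser. B} \textbf{86}: 246--272.
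\end{list}}

\newpage
\appendix
\begin{center}
{\bf\Large Supplementary material}
\end{center}

\section{Proofs of Theorems \ref{thm:size} and \ref{thm:power}}

\subsection{Preliminaries}

We use the following known results. In (P1) and (P2), $G$ is a standard Gaussian vector.
\begin{itemize}
\item[(P1)] For symmetric $A$, we have $\var(G^\top AG)=2\|A\|_\F^2$ and
\[
\PP\big(|G^\top AG-{\rm tr}A|>2\|A\|_\F\sqrt x+2\|A\|_\op x\big)\le2e^{-x}
\]
for all $x>0$ (Boucheron, Lugosi and Massart, 2013, Example 2.12).
\item[(P2)] For a closed set $D$, $\E\exp\{{\rm dist}(G,D)^2/4\}\le1/\PP(G\in D)$ (Maurey, 1991).
\item[(P3)] For i.i.d.\ centered $W_1,\dots,W_K$, the Kolmogorov distance between the law of $\sum W_k/(\sum W_k^2)^{1/2}$ and $\mathcal N(0,1)$ is at most an absolute constant times $K^{-1/2}\|W_1\|_3^3/\|W_1\|_2^3$ (Bentkus and G\"otze, 1996).
\item[(P4)] If $k+1$ successive blocks of a series are separated by distances of at least $m$, their joint law is within total variation distance $k\beta(m)$ of the product of their laws (Yu, 1994).
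\item[(P5)] If the strong mixing coefficient between $\xi$ and a $\sigma$-field $\cF$ is $a$, then $\|\E(\xi\mid\cF)-\E\xi\|_1\le6a^{1/3}\|\xi\|_{3/2}$ (McLeish, 1975).
\item[(P6)] For martingale differences $d_k$ and $r\ge2$, $\|\sum d_k\|_r^2\le C_r\sum\|d_k\|_r^2$. This follows from the inequalities of Burkholder and Minkowski (Hall and Heyde, 1980).
\end{itemize}

\subsection{Proof of Theorem \ref{thm:size}}

Fix $M\in\cT$ with $\|M\|_\F=1$, and let $W=Q_M(X)+g$ with $g\sim\mathcal N(0,1)$ independent of $X$. By (\ref{eq:Q}), $\E W=0$. Also $\|W\|_2^2=1+\|Q_M\|_2^2$. Since $\|g\|_6\le2\le\Lambda$, Condition \ref{c:null} gives
\begin{equation}\label{eq:ratio}
\|W\|_{s}\le2\Lambda(1+\|Q_M\|_2)\le3\Lambda\|W\|_2\qquad\text{for }s\le\min(r,6).
\end{equation}

(i) The matrix $\widehat M$ depends only on simulated variables and on the data up to the end of $X_K$. By (P4), at a cost of $K\beta(n)$ we may assume that $X_{K+1},\dots,X_{2K}$ are i.i.d.\ and independent of $\widehat M$. Now apply (P3) and (\ref{eq:ratio}) conditionally on $\widehat M$.

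(ii) Let $M^{(1)},\dots,M^{(d)}$ be an orthonormal basis of $\cT$ that diagonalizes the quadratic form $M\mapsto\E Q_M^2$, with eigenvalues $\sigma_i^2$. Put
\[
U_{k,0}=g_k,\qquad U_{k,i}=Q_{M^{(i)}}(X_{K+k})/(1+\sigma_i^2)^{1/2}.
\]
Then $\|U_{k,i}\|_6\le2\Lambda$ for $0\le i\le d$. Write $\widehat M=\sum_ic_iM^{(i)}$ and $\hat\sigma^2=\sum_ic_i^2(1+\sigma_i^2)\ge1$. Then
\[
w_k:=W_k/\hat\sigma=\sum_{i=0}^dv_iU_{k,i},
\]
where the $v_i$ are functions of $\widehat M$ with $|v_i|\le1$. Let $m_j$ be the $j$th moment of this sum when $\widehat M$ is treated as a constant. We have $m_1=0$, $m_2=1$ and, by (\ref{eq:ratio}), $m_4\le(3\Lambda)^4$.

Let $\cF_k$ be generated by the data up to the end of $X_{K+k}$, the variables simulated before Step 3, and $g_1,\dots,g_k$. Expand $w_k^j$ into at most $(d+1)^4\le(nq^2)^4$ products and apply (P5) to each. This gives
\[
\|\E(w_k^j\mid\cF_{k-1})-m_j\|_1\le e_n:=6(2\Lambda nq^2)^4\alpha_{\rm mix}(n)^{1/3},\qquad j\in\{1,2,4\}.
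\]
By assumption $K^{1/2}e_n\to0$, so $K^{-1/2}\sum_k|\E(w_k\mid\cF_{k-1})|\to0$ in probability. The martingale differences $D_k=w_k-\E(w_k\mid\cF_{k-1})$ therefore satisfy $K^{-1}\sum_k\E(D_k^2\mid\cF_{k-1})\to1$ in probability, and their fourth moments are bounded. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $K^{-1/2}\sum_kw_k\to\mathcal N(0,1)$ in distribution.

Finally, $K^{-1}\sum_k\{w_k^2-\E(w_k^2\mid\cF_{k-1})\}$ has variance $O(1/K)$. Hence $K^{-1}\sum_kw_k^2\to1$ in probability, and $T\to\mathcal N(0,1)$ in distribution. \hfill$\Box$

\subsection{Two lemmas for the Gaussian alternative}

In this subsection, $X\sim\mathcal N(0,I_n\otimes\Sigma^{(0)}+\Gamma)$ and $\Xw\sim\mathcal N(0,I_n\otimes\Sigma^{(0)})$ are independent, and Condition \ref{c:alt} holds. Both covariance matrices then lie between $0$ and $BI_{nq}$. Hence $\|\Gamma\|_\op\le B$ and
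\begin{equation}\label{eq:Gamma}
\|\Gamma\|_\F\le B\sqrt{nq}.
\end{equation}
Let $S\sim{\rm Unif}(0,1)$ and $Z,Z'\sim\mathcal N(0,I_{nq})$ be independent of each other and of $(X,\Xw)$. Define
\[
Y=\sqrt S\,X+\sqrt{1-S}\,\Xw+\frac{Z'}{\sqrt2},\qquad
V(y)=\E\Big\{\phi\Big(y+\frac Z{\sqrt2}\Big)\Pi(ZZ^\top)\Big\}.
\]
The first lemma produces a direction of bounded norm that is correlated with $\Gamma$ on average.

\begin{lemma}\label{lem:price}
For all $y$, $\|V(y)\|_\F\le2^{-1/2}$. Moreover, $\E\langle\Gamma,V(Y)\rangle=\Delta(\phi,P)$.
\end{lemma}

\begin{proof}
For $M\in\cT$, the variable $Z^\top MZ$ has mean ${\rm tr}M=0$ and variance $2\|M\|_\F^2$. Since $|\phi-1/2|\le1/2$,
\[
\langle V(y),M\rangle=\E\big[\{\phi(y+Z/\sqrt2)-1/2\}\,Z^\top MZ\big]\le2^{-1/2}\|M\|_\F .
\]
Taking $M=V(y)$ proves the first claim.

Let $f(y)=\E\phi(y+Z/\sqrt2)$. This function has bounded derivatives of all orders. Differentiating the Gaussian kernel gives
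\[
\nabla^2f(y)=2\,\E\{\phi(y+Z/\sqrt2)(ZZ^\top-I_{nq})\}.
\]
Since $\Pi I_{nq}=0$, we have $V=\frac12\Pi\nabla^2f$. Given $S=s$, the vector $Y$ is centered Gaussian with the positive definite covariance $I_n\otimes\Sigma^{(0)}+s\Gamma+I_{nq}/2$. Its density $p_s$ satisfies $\partial_sp_s=\frac12\langle\Gamma,\nabla^2p_s\rangle$. Integrating by parts twice and using $\Gamma\in\cT$, we obtain Price's identity
\[
\frac{{\rm d}}{{\rm d}s}\int fp_s=\frac12\int\langle\Gamma,\nabla^2f\rangle\,p_s=\int\langle\Gamma,V\rangle\,p_s .
\]
Now integrate over $s\in[0,1]$, and note that $\int fp_1-\int fp_0=\Delta(\phi,P)$.
\end{proof}

Lemma \ref{lem:price} is not enough by itself. The variable $\langle\Gamma,V(Y)\rangle$ may be as large as $\|\Gamma\|_\F$ up to a constant, so its mean may come from a rare event. The second lemma shows that, for most data sets, this event can be reached by redrawing only the simulated variables. It is a form of reverse hypercontractivity (Borell, 1982).

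\begin{lemma}\label{lem:reverse}
Let $E$ be a Borel set with $\PP(Y\in E)\ge\pi>0$, and let $\eta_0\in(0,1)$. With probability at least $1-\eta_0$,
\[
\PP(Y\in E\mid X,\Xw)\ge(\pi\eta_0/2)^{8B+2}.
\]
\end{lemma}

\begin{proof}
Write $U=(X,\Xw)$ and $h(u)=\PP(Y\in E\mid U=u)$. The function $h$ is continuous, takes values in $[0,1]$ and satisfies $\E h(U)\ge\pi$. Hence the closed set $D=\{h\ge\pi/2\}$ has $\PP(U\in D)\ge\pi/2$.

We can write $U=AG$ with $G$ standard Gaussian and $\|A\|_\op\le\sqrt B$. Apply (P2) to the preimage of $D$ under $A$, and then Markov's inequality. With probability at least $1-\eta_0$, there is a point $\tilde u\in D$ such that
\[
|U-\tilde u|^2\le\tau^2:=4B\log\{2/(\pi\eta_0)\}.
\]
For each $s$, the map $(x,x')\mapsto\sqrt s\,x+\sqrt{1-s}\,x'$ is $1$-Lipschitz. Given $S=s$, the laws of $Y$ under $\tilde u$ and under $U$ are thus Gaussian with covariance $I_{nq}/2$ and means at most $\tau$ apart. The likelihood ratio between the two laws of $(S,Y)$ therefore has second moment at most $e^{2\tau^2}$. By the Cauchy--Schwarz inequality, $h(\tilde u)^2\le h(U)e^{2\tau^2}$. It follows that $h(U)\ge(\pi/2)^2(\pi\eta_0/2)^{8B}$.
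\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

By (P4), at the cost of the mixing terms in the statement, we may assume that $\Xw,X_0,\dots,X_{2K}$ are independent and that $\Xw\sim\mathcal N(0,I_n\otimes\Sigma^{(0)})$. Put $\eta_0=\eta/5$ and $\mu_i=\langle\widehat M_i,\Gamma\rangle$.

\medskip\noindent\underline{A level that is reached often enough.} Let $\xi=\langle\Gamma,V(Y)\rangle$. By Lemma \ref{lem:price},
\[
\delta\le\E\xi\le\frac\delta2+\int_{\delta/2}^\infty\PP(\xi\ge\lambda)\,{\rm d}\lambda .
\]
Since $\int_{\delta/2}^\infty\delta^2/(4\lambda^2)\,{\rm d}\lambda=\delta/2$, there is a $\lambda\ge\delta/2$ with
\[
\PP(\xi\ge\lambda)\ge\pi:=\delta^2/(4\lambda^2).
\]
Fix this $\lambda$ and let $E=\{y:\langle\Gamma,V(y)\rangle\ge\lambda\}$. By (\ref{eq:Gamma}) and Lemma \ref{lem:price}, $\lambda\le B\sqrt{nq}$.

\medskip\noindent\underline{A good candidate appears early.} Given $Y_i$, the matrix $\widehat V_i$ has mean $V(Y_i)$, and
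\[
\E\{\|\widehat V_i-V(Y_i)\|_\F^2\mid Y_i\}\le J^{-1}\E\|\Pi(ZZ^\top)\|_\F^2=2\dim(\cT)/J\le2nq^2/J .
\]
Take $K_0\ge64B^2/\delta^2$. By Markov's inequality, with conditional probability at least $1/2$,
\[
\|\widehat V_i-V(Y_i)\|_\F\le2(nq^2/J)^{1/2}\le\delta/(4B\sqrt{nq}).
\]
Suppose that this holds and that $Y_i\in E$. Then $\langle\widehat V_i,\Gamma\rangle\ge\lambda-\delta/4\ge\lambda/2$ and $\|\widehat V_i\|_\F\le2^{-1/2}+1/4<1$. Hence $\mu_i\ge\lambda/2$.

Given $(X_0,\Xw)$, the candidates are i.i.d. Outside an event of probability $\eta_0$, Lemma \ref{lem:reverse} shows that each has $\mu_i\ge\lambda/2$ with conditional probability at least $\kappa=\frac12(\pi\eta_0/2)^{8B+2}$. Let $i_0=\lceil\kappa^{-1}\log(1/\eta_0)\rceil$. Since $4\lambda/\delta\ge2$, there is a constant $C_1=C_1(B,\eta)$ such that
\begin{equation}\label{eq:i0}
\log(i_0+1)\le C_1\log(4\lambda/\delta).
\end{equation}
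In particular, $i_0\le(4B\sqrt{nq}/\delta)^{C_1}\le I$ when $K_0$ is large enough. Thus, with probability at least $1-2\eta_0$, some index $i_*\le i_0$ has $\mu_{i_*}\ge\lambda/2$.

\medskip\noindent\underline{Selection keeps a good candidate.} Condition on all the candidates. Then $\hat\mu_i$ has mean $\mu_i$, and it has the form $G^\top AG$ with $\|A\|_\F\le B/\sqrt K$ and $\|A\|_\op\le B/K$. By (P1),
\[
\PP(|\hat\mu_i-\mu_i|>4Bx/\sqrt K)\le2e^{-x}\qquad\text{for }x\ge1 .
\]
Take $x=K^{1/4}\log(i+1)/(4B)$ and sum over $i\ge1$. If $K_0$ is large enough in terms of $(B,\eta)$, then with probability at least $1-\eta_0$,
\[
|\hat\mu_i-\mu_i|\le K^{-1/4}\log(i+1)\qquad\text{for all }i\le I .
\]
On this event the criterion in Step 2 is a lower bound for $\mu_i$, for every $i$. By (\ref{eq:i0}), the selected matrix satisfies
\[
\mu:=\langle\widehat M,\Gamma\rangle\ge\mu_{i_*}-2K^{-1/4}\log(i_*+1)
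\ge\frac\lambda2-\frac{8C_1\lambda}{\delta K^{1/4}}\ge\frac\lambda4\ge\frac\delta8,
\]
provided that $K_0\ge(32C_1/\delta)^4$. The dimension has dropped out because a rare candidate gains $\lambda$, while finding it costs only a multiple of $\log(4\lambda/\delta)$.

\medskip\noindent\underline{The test rejects.} Condition on $\widehat M$, and suppose that $\mu\ge\delta/8$. The $W_k$ are i.i.d.\ with mean $\mu$ and variance at most $2B^2+1\le3B^2$. By Chebyshev's inequality, $K^{-1}\sum_kW_k\ge\mu/2$ except with probability $768B^2/(K\delta^2)$, which is at most $\eta_0$ for large $K_0$. By Markov's inequality, $K^{-1}\sum_kW_k^2\le(\mu^2+3B^2)/\eta_0$ except with probability $\eta_0$. When both bounds hold,
\[
T\ge\frac12\Big(\frac{K\eta_0}{1+192B^2/\delta^2}\Big)^{1/2}>z_\alpha
\]
for large $K_0$. The five exceptional probabilities add up to $\eta$. Every requirement on $K_0$ involved only $(B,\delta,\eta,\alpha)$. \hfill$\Box$

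\section{Proofs of Corollaries \ref{cor:rates} and \ref{cor:adaptive}}

\subsection{Proof of Corollary \ref{cor:rates}}

Gaussian hypercontractivity gives $\|Q\|_3\le2\|Q\|_2$ for every centered Gaussian quadratic form $Q$. Hence $\mathcal G\subset\mathcal W$, which proves the first inequality.

Let $\rho>\rho_{\mathcal G}(n)$. Choose a test $\phi_0$ on $n$ observations that has size at most $\alpha$ on $\mathcal G$ and power at least $1-\alpha$ on $\{P\in\mathcal C:\mathsf d(P)\ge\rho\}$. Put $\phi(y)=\phi_0(y/\sqrt2)$. Let $P\in\mathcal C$ have $\mathsf d(P)\ge2\rho$, and let $P'\in\mathcal C$ be its image under (\ref{eq:dilute}). Then $\mathsf d(P')\ge\rho$, and $(X+Z)/\sqrt2$ is a stretch from $P'$. The vector $(X^\circ+Z)/\sqrt2$ is a stretch of Gaussian white noise with the lag-zero covariance of $P'$. Therefore $\Delta(\phi,P)\ge1-2\alpha$.

Run the procedure at nominal level $\alpha/2$, with $\delta=1-2\alpha$ and $\eta=\alpha/2$. Choose $K\ge K_0$ such that $C_0\Lambda^3K^{-1/2}\le\alpha/4$, and put $c_0=\alpha/(8K+8)$. By Theorem \ref{thm:size}(i), the size is at most $\alpha$ on $\mathcal W$. By Theorem \ref{thm:power}, the power against $P$ is at least $1-\alpha$. Hence $\rho_{\mathcal W}(N)\le2\rho$. \hfill$\Box$

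\subsection{Proof of Corollary \ref{cor:adaptive}}

By Theorem \ref{thm:power}, it suffices to construct $\phi$ with advantage at least $1/2$. In this proof, all constants depend only on $B$.

Let $y_1,\dots,y_n$ be the input of $\phi$. Its covariance is at most $(B+1)I_{nq}$ under both hypotheses. For $\ell\le n_0$, put
\[
\widehat A_\ell=\frac1{n_0}\sum_{t=1}^{n_0}y_ty_{t+\ell}^\top,\qquad
\widehat B_\ell=\frac1{n_0}\sum_{t=4n_0+1}^{5n_0}y_ty_{t+\ell}^\top .
\]
The two families are independent. Their means are $\Sigma^{(\ell)}$ under the alternative and zero under the null. Any linear combination of the entries of one family, with a unit coefficient vector, is a quadratic form whose matrix has Frobenius norm at most $n_0^{-1/2}$. By (P1), it has variance $O(1/n)$, and for $x\ge1$ it deviates from its mean by $O(x/\sqrt n)$ except with probability $2e^{-x}$. For the combination $u^\top\widehat A_\ell v$ with unit $u$ and $v$, the matrix also has operator norm at most $1/n_0$. The deviation bound then improves to $O(\sqrt{x/n}+x/n)$.

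Let $x_{k\ell}=k\log(eq/k)+\log(2\ell)$. For $H_j=\min(2^j,n_0)$ with $0\le j\le\lceil\log_2n_0\rceil$, let $\hat a_j$ and $\hat b_j$ stack the entries of $\widehat A_\ell$ and $\widehat B_\ell$ over $\ell\le H_j$. Set $\phi=1$ if
\[
\|\widehat A_\ell\|_{(k)}>C_2\Big(\sqrt{\frac{x_{k\ell}}n}+\frac{x_{k\ell}}n\Big)\ \text{ for some }(k,\ell),
\quad\text{or}\quad
\hat a_j^\top\hat b_j>\frac{C_2|\hat a_j|\log(j+2)}{\sqrt n}\ \text{ for some }j,
\]
and $\phi=0$ otherwise.

The norm $\|\widehat A_\ell\|_{(k)}$ is at most twice a maximum of $u^\top\widehat A_\ell v$ over at most $\binom qk^281^k\le e^{7k\log(eq/k)}$ pairs from $1/4$-nets. For large $C_2$, a union bound shows that the first event has null probability at most $1/8$. Conditioning on the $\widehat A_\ell$ and summing over $j$ gives the same bound for the second event.

Suppose that (\ref{eq:sparse}) holds. Since $\|\Sigma^{(\ell)}\|_\op\le B$, we have $x_{k\ell}\le n$ when $C\ge B^2$. Apply Chebyshev's inequality at the pair $(u,v)$ that attains $\|\Sigma^{(\ell)}\|_{(k)}$. For large $C$, the first event has probability at least $3/4$.

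Suppose that (\ref{eq:dense}) holds. Choose $j$ with $H\le H_j\le2H$, and let $\nu^2=\sum_{\ell\le H_j}\|\Sigma^{(\ell)}\|_\F^2$. The covariance matrices of $\hat a_j$ and $\hat b_j$ have operator norm $O(1/n)$. Hence
\[
\E(\hat a_j^\top\hat b_j)=\nu^2,\qquad
\var(\hat a_j^\top\hat b_j)=O\Big(\frac{\nu^2}n+\frac{Hq^2}{n^2}\Big),\qquad
\E|\hat a_j|^2=\nu^2+O\Big(\frac{Hq^2}n\Big).
\]
For large $C$, with probability at least $3/4$ we have both $\hat a_j^\top\hat b_j\ge\nu^2/2$ and $|\hat a_j|=O(\nu+q\sqrt{H/n})$. Also $\log(j+2)=O\{\log\log(8H)\}=O(q\sqrt H)$. By (\ref{eq:dense}), the second event then occurs when $C$ is large. In both cases $\Delta(\phi,P)\ge3/4-1/4=1/2$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:null}}

Fix $M\in\cT$ with $\|M\|_\F=1$ and write $Q=Q_M(X)$. The symbol $\lesssim$ hides constants that depend only on $(r,c,C,m)$.

(i) Index the entries of $\{\zeta_t\}$ by $a$ and $b$ in the given order. Because the diagonal blocks of $M$ vanish, $Q=\sum_b\zeta_bh_b$ with $h_b=\sum_{a<b}c_{ab}\zeta_a$ and deterministic $c_{ab}$. Two applications of (P6), with H\"older's inequality between them, give
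\[
\|Q\|_r^2\lesssim\sum_b\|h_b\|_{2r}^2\lesssim\sum_{a<b}c_{ab}^2 .
\]
By orthogonality of martingale differences, $\E Q^2\ge c\sum_b\E h_b^2\ge c^2\sum_{a<b}c_{ab}^2$. Hence $\|Q\|_r\lesssim\|Q\|_2$.

(ii) Since $\E Q=0$, we can write
\[
Q=\sum_{a<b}c_{ab}\zeta_a\zeta_b+\sum_ac_{aa}(\zeta_a^2-1)
\]
with square summable coefficients. The terms are uncorrelated, so $\E Q^2\ge\min(1,c)\sum_{a\le b}c_{ab}^2$. Apply the argument of (i) to the first sum and (P6) to the second. This gives $\|Q\|_r^2\lesssim\sum_{a\le b}c_{ab}^2$ for finite sums, and the general case follows by taking limits.

(iii) Write $Q=Q'+Q''$, where $Q'$ contains the lags $\ell\le m$ in (\ref{eq:Q}).

\medskip\noindent\underline{Long lags.} We use random decoupling. Let $\mathcal A\subset\mathbb Z$ contain each integer independently with probability $1/2$. Let $\mathcal B$ be the set of integers at distance more than $m$ from $\mathcal A$. Then $\PP(t\in\mathcal A,s\in\mathcal B)$ equals $2^{-(2m+2)}$ if $|t-s|>m$, and is zero otherwise. Hence
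\[
Q''=2^{2m+2}\,\E_{\mathcal A}\big(X_{\mathcal A}^\top M_{\mathcal{AB}}X_{\mathcal B}\big),
\]
where the subscripts denote restriction to these sets of times. For fixed $\mathcal A$, the vectors $X_{\mathcal A}$ and $X_{\mathcal B}$ are independent by $m$-dependence. Splitting time into residue classes modulo $m+1$ and using (P6) gives $\|u^\top X\|_r\lesssim|u|$ for all $u\in\R^{nq}$. Apply this bound to $X_{\mathcal A}$ conditionally on $X_{\mathcal B}$, and then to each coordinate of $M_{\mathcal{AB}}X_{\mathcal B}$. We obtain
\[
\|X_{\mathcal A}^\top M_{\mathcal{AB}}X_{\mathcal B}\|_r^2\lesssim\big\||M_{\mathcal{AB}}X_{\mathcal B}|\big\|_r^2\lesssim\|M\|_\F^2 .
\]
Thus $\|Q''\|_r\lesssim1$.

\medskip\noindent\underline{Short lags.} Let $\omega_t=2\sum_{\ell\le m}\eps_t^\top M_\ell\eps_{t+\ell}$ and $b=\sqrt{q/n}$. Since $2(n-\ell)\|M_\ell\|_\F^2\le1$ and $\ell\le n/2$, the singular values of each $M_\ell$ add up to at most $b$. The singular value decomposition and H\"older's inequality give $\|\omega_t\|_r\lesssim b$. The sequence $\{\omega_t\}$ is stationary, centered and $2m$-dependent. Let $\Omega_k=\sum_{t=1}^k\omega_t$, $a_k=\|\Omega_k\|_r$ and $s_k=\|\Omega_k\|_2$. For the stretch that starts at time one, $\|Q'-\Omega_n\|_r\lesssim b$.

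We bound $a_n$ by a dyadic recursion of the kind used by Peligrad (1985). Let $h=\lfloor k/2\rfloor$. Up to at most $4m+1$ summands, $\Omega_k$ equals the sum of $\sum_{t=1}^h\omega_t$ and $\sum_{t=h+2m+1}^{2h+2m}\omega_t$. These are independent copies of $\Omega_h$. The inequality
\[
|x+y|^r\le|x|^r+|y|^r+C_r(|x|^{r-1}|y|+|x||y|^{r-1})
\]
shows that the $r$th absolute moment of their sum is at most $2a_h^r+2C_ra_h^{r-1}s_h$. Consequently, for a constant $C'$,
\[
a_k\le2^{1/r}a_h+C'(s_h+b),\qquad\sqrt2\,s_h\le s_k+C'b .
\]
The second inequality gives $s_{\lfloor n/2^j\rfloor}\lesssim2^{-j/2}s_n+b$. Iterating the first, and using $r>2$,
\[
a_n\lesssim\sum_{0\le j\le\log_2n}2^{j/r}(2^{-j/2}s_n+b)\lesssim s_n+n^{1/r}b .
\]
The assumption $q\le n^{1-2/r}$ says that $n^{1/r}b\le1$. Also $s_n\lesssim\|Q\|_2+\|Q''\|_2+b\lesssim\|Q\|_2+1$. Therefore $\|Q\|_r\lesssim1+\|Q\|_2$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:gap}}

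(i) The statistic $\sum_{t<N}\eps_t^\top\eps_{t+1}$ has mean zero under the Gaussian null and mean $(N-1)q\theta$ under $P_\theta$. In both cases the covariance of the data is at most $2I_{Nq}$. By (P1), the variance of the statistic is at most $4(N-1)q$. The claim follows from Chebyshev's inequality.

(ii) We cancel the correlation on a rare event, as in Bahadur and Savage (1956). Let $c_t$ be i.i.d., equal to $-1/2$ with probability $2\theta/(1+2\theta)$ and to $\theta$ otherwise. Then $\E c_t=0$. Let $u_t$ and $v_t$ be i.i.d.\ $\mathcal N(0,I_q)$, independent of each other and of $\{c_t\}$. Put
\[
\eps_t=(1-|c_t|-|c_{t-1}|)^{1/2}u_t+|c_t|^{1/2}v_t+{\rm sgn}(c_{t-1})|c_{t-1}|^{1/2}v_{t-1}.
\]
This series is strictly stationary and $1$-dependent. Given $\{c_t\}$, it is Gaussian with $\cov(\eps_t)=I_q$ and $\cov(\eps_t,\eps_{t+1})=c_tI_q$. Hence its marginal law is $\mathcal N(0,I_q)$, and it is white noise.

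The event $c_0=\dots=c_N=\theta$ has probability at least $1-2\theta(N+1)$. Given this event, $(\eps_1,\dots,\eps_N)$ has the same law as under $P_\theta$. The two laws of the sample are therefore within total variation distance $2\theta(N+1)$. \hfill$\Box$

\end{document}
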